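# Leverage Score Sampling for Deep Networks at Width Nearly Linear in the Statistical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage score sampling approximates a kernel with a number of random features nearly proportional to its statistical dimension $s_\lambda$. Lee, Shen, Song, Wang and Yu proposed using it to initialize neural networks. The method needs the kernel to be an average of independent features, which fails once a network has two hidden layers.

We extend leverage score sampling to nonlinear functions of a sampled Gram matrix, and apply it to ReLU networks of any depth.

- For any $n$ unit vectors, a label-independent initialization of width $\widetilde O(s_\lambda/\epsilon^2)$ gives a $(1\pm\epsilon)$ spectral approximation of the regularized neural tangent kernel. The hidden factor is polynomial in the depth and polylogarithmic in $n$ and $1/\lambda$.
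- At this width, with a large output multiplier, gradient descent on all layers reproduces kernel ridge regression on the training data and at test points.
- At fixed depth, every data-independent initialization needs width polynomial in $1/\lambda$ for the spectral approximation, even when $s_\lambda\le2$.

## 1 Introduction

Let $\Theta\in\mathbb R^{n\times n}$ be the neural tangent kernel (NTK) matrix [JGH18] of a ReLU network on inputs $x_1,\dots,x_n$. Kernel ridge regression (KRR) with labels $Y$ and ridge $\lambda$ predicts $\Theta(\Theta+\lambda I)^{-1}Y$. Its number of degrees of freedom is the statistical dimension
$$s_\lambda=\operatorname{tr}[(\Theta+\lambda I)^{-1}\Theta].$$
This is at most $n$, and it is often much smaller. A finite network with tangent kernel $\widehat\Theta$ can replace the infinite one if
$$(1-\epsilon)(\Theta+\lambda I)\preceq\widehat\Theta+\lambda I\preceq(1+\epsilon)(\Theta+\lambda I).\tag{1}$$

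Lee, Shen, Song, Wang and Yu [LSS+20] observed that initializing a network is a form of feature sampling. With one hidden layer, their sampling theorem gives (1) with about $s_\lambda/\epsilon^2$ neurons. Their training theorem still needs width $\widetilde O(n^4d/(\lambda_{\min}(\Theta)^4\epsilon))$, the same as they obtain for Gaussian initialization. For deep networks they sketch an extension with unspecified polynomial width. This leaves the question behind their proposal:

*Can leverage score initialization reduce the width of a deep network to the statistical dimension of its kernel?*

The obstacle is that later layers apply a nonlinear map to the Gram matrix sampled in an earlier layer. The resulting kernel is biased, and it is not a sum of independent matrices. The map also has a square-root singularity at nearby inputs. Entrywise error bounds can handle these features, but converting them to (1) loses a factor $n/\lambda$ in accuracy.

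We answer the question affirmatively. Our contributions are:

- A leverage score sampling theorem for analytic, positive semidefinite functions of a Gram matrix (Theorem 3.4).
- A polynomial-time initialization that achieves (1) at width $\widetilde O(s_\lambda/\epsilon^2)$, for every depth and every data set (Theorem 3.7).
- Equivalence with KRR at this width, in the lazy scaling and with the penalty centered at initialization (Theorem 3.8).
- Lower bounds showing that the initialization must depend on the data, and that the linear dependence on $s_\lambda$ is necessary for networks that keep their inputs apart (Theorem 3.10).

## 2 Related work

**Leverage scores and kernels.** Leverage score sampling of random features was developed in [Bac17, AKM+17, RR17] and extended to vector-valued features in [LSS+20]. The works [HAS+21, ZHA+21] construct layerwise random features for the deep NTK, and prove a spectral guarantee for one hidden layer. The leverage score bounds in [HLLZ26] also concern one hidden layer.

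Feature maps of size $\widetilde O(s_\lambda)$ for dot-product kernels can be built from tensor powers [WZ22], but these features are not the gradients of a network. Suzuki [Suz18] uses layerwise degrees of freedom to approximate a fixed target function by a finite network.

**Finite-width deep networks.** Entrywise concentration of the deep NTK is proved in [ADH+19, BGW21]. It yields (1) at width polynomial in $n/\lambda$. Lower bounds on the smallest eigenvalue appear in [NMM21, KMM24], and they use a layer of width at least $n$. Zhou et al. [ZWL+26] obtain minimax rates at polynomial width. They identify the loss of the independent-sum structure as the reason that effective-dimension arguments do not extend beyond one hidden layer. We know of no earlier sampling scheme with a guarantee of the form (1) at width $\widetilde O(s_\lambda)$ for deeper networks.

**Ideas used here.** The output multiplier and the linearization argument come from [COB19]. The penalty on distance from initialization is studied in [HLY20]. Our paired neurons are a variant of the antisymmetric initializations in [COB19, ZXLM20]. Lemmas C.3 and C.4 are dimension-free relatives of the kernel equivalences in [BB21, CX21]. Markov's polynomial inequality is used in random matrix theory in [CGTV24]. Other approaches to nonlinear matrix concentration include [PMT16, HT21].

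**Notations.** We write PSD for positive semidefinite and $\circ$ for the entrywise product of matrices. The relation $\pm E\preceq M$ means $-M\preceq E\preceq M$. Scalar functions act on matrices entrywise, and $E_I$ is the principal block with index set $I$. Let $\sigma(z)=\max\{z,0\}$, with $\sigma'(0)=0$. The arc-cosine kernels [CS09] are
$$\kappa_0(\cos\theta)=1-\frac\theta\pi,\qquad\kappa_1(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
We write $\kappa_1^{(j)}$ for the $j$-th iterate of $\kappa_1$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Main results

Section 3.1 states the sampling theorem. Section 3.2 applies it to deep networks, and Section 3.3 gives the lower bounds.

### 3.1 Nonlinear kernel approximation with leverage score sampling

Let $\mathcal S$ be the set of $n\times n$ PSD matrices with positive diagonal. Let $P_w$, for $w\sim p$, be a random PSD matrix with mean $K\in\mathcal S$. In [LSS+20], $P_w=\Phi(w)\Phi(w)^\top$. We seek a weighted sample mean $\widehat K$ such that $F(\widehat K)$ approximates $F(K)$, for a nonlinear map $F$.

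For $S\in\mathcal S$ and symmetric $E$, let $|E|_S$ be the least $c\ge 0$ such that $\pm E_I\preceq cS_I$ for all $|I|\le2$.

**Definition 3.1 (Admissible map).** Let $\Gamma\ge1$. A measurable map $F$ from $\mathcal S$ to $n\times n$ PSD matrices is *$\Gamma$-admissible* if the following hold for each $S\in\mathcal S$.

1. If $P\succeq0$ and $|P|_S\le1$, then $z\mapsto F(S+zP)$ extends analytically from $[0,1/10)$ to $|z|<1/10$, with entries bounded by $\Gamma(1+\operatorname{tr}S)$.
2. Its derivative $F'(S)[P]$ at $z=0$ is linear in $P$ on the cone $\{P\succeq0:|P|_S<\infty\}$.

We assume that, for some $\beta\ge1$,
$$\mathbb E_p\exp(|P_w|_K/\beta)\le2.\tag{2}$$
This condition involves only two data points at a time. ReLU features satisfy it with $\beta=O(\log(n+1))$ on every data set.

Fix $\epsilon,\delta\in(0,1/4)$ and a reference matrix $R\succ0$, such as $F(K)+\lambda I$. Let
$$\Pi=nm\beta\Gamma(1+\operatorname{tr}K)(1+\|R^{-1}\|)/(\epsilon\delta),$$
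where $m$ is the number of samples. Fix an integer $\iota\ge C_0\log\Pi$, where $C_0$ is a large absolute constant.

**Definition 3.2 (Planted leverage function).** Let $\tau$ be uniform on $[0,\tau_0]$, where $\tau_0=1/(80\beta\iota)$. Let $Q$ equal $\tau P_w$ or $\tau K$, each with probability $1/2$, where $w\sim p$. Let $Q_1,Q_2,\dots$ be copies of $Q$, and let $\Pr[N=k]=2^{-k-1}$ for $k\ge0$. All these variables are independent. Define
$$\overline F(S)=\mathbb E\,F(S+Q_1+\dots+Q_N),\qquad M(S,P)=\mathbb E_\tau\overline F(S+\tau P),$$
$$\operatorname{lev}(S,w)=\operatorname{tr}[R^{-1}M(S,P_w)].$$

Thus we score a feature by adding it to the Gram matrix with a weight much larger than $1/m$, and measuring the output of $F$. We call this *planting* the feature.

**Definition 3.3 (Sequential sampling).** Set $S_0=K$. At step $t=1,\dots,m$, let $S_t^-=S_{t-1}-K/m$ and $\mu_t=1+\operatorname{lev}(S_t^-,\cdot)$. Draw $w_t$ from
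$$q_t(w)=p(w)\Big(\frac12+\frac{\mu_t(w)}{2\,\mathbb E_p\mu_t}\Big).\tag{3}$$
Set $\gamma_t=p(w_t)/q_t(w_t)$ and $S_t=S_t^-+\gamma_tP_{w_t}/m$. The output is $\widehat K=S_m=\frac1m\sum_t\gamma_tP_{w_t}$. If a score is undefined because of a zero diagonal entry, take $q_t=p$.

**Theorem 3.4 (Nonlinear leverage score sampling).** *Let $F$ be $\Gamma$-admissible and assume (2). Let $v,\bar s\ge1$ satisfy $\overline F(K)\preceq vR$ and $\operatorname{tr}[R^{-1}\overline F(K)]\le\bar s$. If $m\ge C\beta^4\iota^{17}v\bar s/\epsilon^2$, then with probability at least $1-\delta$,*
$$\pm\big(F(\widehat K)-F(K)\big)\preceq\epsilon R.$$

For $F(S)=S$ and $R=K+\lambda I$, we have $\overline F(K)\preceq2K$, and $\operatorname{lev}$ is an affine function of the usual ridge leverage score. Under (2), this recovers the sample bound of [LSS+20, Theorem 3.3] up to factors of $\beta$ and logarithms.

### 3.2 Application in training deep neural networks

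Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors with Gram matrix $\Sigma^0$. We make no separation assumption. The NTK with $L\ge2$ hidden layers is
$$\Sigma^\ell=\kappa_1(\Sigma^{\ell-1}),\qquad D^\ell=\kappa_0(\Sigma^{\ell-1}),\qquad\Theta=\sum_{\ell=1}^{L+1}\Sigma^{\ell-1}\circ D^\ell\circ\dots\circ D^L.\tag{4}$$
An empty product is the all-ones matrix. Fix $\lambda\in(0,\|\Theta\|]$, so that $s_\lambda\ge1/2$, and let $A=(\Theta+\lambda I)^{-1}$.

For networks we set $\Pi=ndLm(1+1/\lambda)/(\epsilon\delta)$ and $\iota=\lceil C_0\log\Pi\rceil$. The notation $\widetilde O(\cdot)$ hides a factor $(L\iota)^{O(1)}$ with an absolute exponent.

**Definition 3.5 (Reweighted network).** Each hidden layer has $2m$ neurons, indexed by $(t,\pm)$. Given fixed numbers $\gamma_{\ell,t}>0$, define
$$\xi^0(x)=x,\qquad\xi^\ell_{t,\pm}(x)=\sqrt{\gamma_{\ell,t}/m}\;\sigma\big(\langle W^\ell_{t,\pm},\xi^{\ell-1}(x)\rangle\big),\qquad f(\theta,x)=\langle a,\xi^L(x)\rangle.$$
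All entries of $\theta=(W^1,\dots,W^L,a)$ are trained, with no weight sharing.

When all $\gamma_{\ell,t}=1$, this is the usual NTK parametrization. To define the initialization, let $g$ be a power series and $r\in\{0,1\}$, and put
$$F_{r,g}(S)_{ij}=(S_{ii}S_{jj})^{r/2}\,g\Big(\frac{S_{ij}}{\sqrt{S_{ii}S_{jj}}}\Big).$$
With $h(\rho)=2(1+\rho)\kappa_0(\rho)$, we use the map
$$F=\sum_{r\in\{0,1\}}\sum_{j=0}^LF_{r,\,h(\kappa_1^{(j)})}.\tag{5}$$

**Definition 3.6 (Leverage score initialization).** Set $\phi^0(x)=x$ and $\beta=C\log(n+1)$. For $\ell=1,\dots,L$, let $p$ be the standard Gaussian density and define
$$\psi_w=\big(\sqrt2\,\sigma(w^\top\phi^{\ell-1}(x_i))\big)_i,\qquad g_w=\big(\sqrt2\,\sigma'(w^\top\phi^{\ell-1}(x_i))\big)_i,\qquad P_w=\psi_w\psi_w^\top.$$
Draw $(w_{\ell,t},\gamma_{\ell,t})_{t\le m}$ as in Definition 3.3, using the map (5) and the score
$$\mu_t(w)=1+\operatorname{tr}[A\,M(S_t^-,P_w)]+\operatorname{tr}[A(\Theta\circ g_wg_w^\top)].\tag{6}$$
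Then set $\phi^\ell_t(x)=\sqrt{2\gamma_{\ell,t}/m}\,\sigma(w_{\ell,t}^\top\phi^{\ell-1}(x))$.

Finally, draw independent $z_{\ell,t},z_{L+1}\sim\mathcal N(0,I_m)$. The initial parameters $\theta_0$ are
$$W^1_{t,\pm}=w_{1,t},\qquad W^\ell_{t,\pm}=\frac{(w_{\ell,t}\pm z_{\ell,t},\;w_{\ell,t}\mp z_{\ell,t})}{\sqrt2}\quad(\ell\ge2),\qquad a=(z_{L+1},-z_{L+1}).$$

#### 3.2.1 Equivalence I, the kernel at initialization

Let $\widehat\Theta_{ij}=\langle\nabla_\theta f(\theta_0,x_i),\nabla_\theta f(\theta_0,x_j)\rangle$.

**Theorem 3.7 (Spectral approximation at the statistical dimension).** *If $m\ge(L\iota)^Cs_\lambda/\epsilon^2$, then (1) holds with probability at least $1-\delta$. The draws in Definition 3.6 can be replaced by a sampler that uses $\Pi^{O(1)}$ real operations, without affecting this theorem or Theorem 3.8.*

If $\Theta\succ0$, we may take $\lambda=\lambda_{\min}(\Theta)$. Width $\widetilde O(n/\epsilon^2)$ then gives $\pm(\widehat\Theta-\Theta)\preceq2\epsilon\Theta$. The smallest eigenvalue enters the width only through its logarithm.

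#### 3.2.2 Equivalence II, the trained predictor

Fix a multiplier $\alpha$ and write $\theta=\theta_0+\Delta/\alpha$. Starting at $\Delta=0$, run gradient descent with step size $\eta=1/(2\|\Theta\|+2\lambda)$ on
$$\frac12\sum_{i=1}^n\big(y_i-\alpha f(\theta_0+\Delta/\alpha,x_i)\big)^2+\frac\lambda2\|\Delta\|_2^2.\tag{7}$$
Let $u_{\rm nn}(T)$ and $u_{\rm nn,test}(T)$ be the values of $\alpha f$ after $T$ steps, on the training inputs and at a unit vector $x_{\rm test}$. The KRR predictions are $u^*=\Theta AY$ and $u^*_{\rm test}=k^\top AY$, where $k$ lists the NTK values between $x_{\rm test}$ and the training inputs.

**Theorem 3.8 (Equivalence with kernel ridge regression).** *Fix any unit vector $x_{\rm test}$, unknown to the sampler. Let $m\ge(L\iota)^Cs_\lambda/\epsilon^2$, $\alpha\ge e^{CL\iota}$ and $T\ge\iota/(\eta\lambda)$. With probability at least $1-\delta$ over the initialization, both statements below hold.*

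1. *For all $Y\in[-1,1]^n$,*
$$\|u_{\rm nn}(T)-u^*\|_2\le\epsilon\sqrt{\lambda Y^\top AY}\le\epsilon\|Y\|_2,\qquad|u_{\rm nn,test}(T)-u^*_{\rm test}|\le\epsilon\sqrt{Y^\top AY}.$$
2. *If the labels lie in $[-1,1]$ and are independent, with mean vector $y^*$ and common variance $\varsigma^2$, then*
$$\mathbb E_Y\|u_{\rm nn}(T)-y^*\|_2^2\le(1+\epsilon)\big(\lambda\,y^{*\top}Ay^*+\varsigma^2s_\lambda\big).$$

The quantity $\lambda\,y^{*\top}Ay^*+\varsigma^2s_\lambda$ is the standard fixed-design risk bound for exact KRR [AKM+17].

**Remark 3.9.** This training setting differs from [LSS+20] in two ways. First, we control the movement of the kernel through $\alpha$, whereas they control it through the width. By homogeneity, $\alpha=e^{CL\iota}$ amounts to scaling each initial weight by a polynomial factor. Second, our penalty is centered at $\theta_0$, because a penalty centered at zero shrinks the kernel of a deep network during training [LG20]. We do not need their restriction $\lambda\le\widetilde O(m^{-1/2})$. Theorem 3.7 does not depend on either choice.

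### 3.3 Lower bounds

**Theorem 3.10.** *Consider networks as in Definition 3.5, of width $H$ and with arbitrary weights.*

1. *Let $d=n=2$ and $\lambda\le1/4$. Suppose a data-independent distribution on networks satisfies (1) with $\epsilon=1/2$, with probability at least $1/2$ on every data set. Then $(2H+1)^L\ge1/(C\sqrt{L\lambda})$.*
2. *Let the inputs be orthonormal and $\lambda\le1$. Suppose (1) holds with $\epsilon=1/2$, and $\|\xi^L(x_i)-\xi^L(x_j)\|_2^2\ge c$ for all $i\ne j$. Then $H\ge c(s_\lambda-1)/(3L+6)$.*

In the setting of part 1, Theorem 3.7 needs width only polylogarithmic in $1/\lambda$. In part 2, the infinite network has $c=2-2\kappa_1^{(L)}(0)>0$.

## 4 Overview of techniques

**Positivity controls derivatives.** We replace the population Gram matrix by samples, one at a time. Matrix concentration requires a bound on each change of $F$ in the PSD order. For a fixed vector $c$, the function $z\mapsto c^\top F(S+zP)c$ is nonnegative for $z\ge0$, and it is close to a polynomial of logarithmic degree. Markov's inequality bounds its derivatives by its average. Hence the matrix obtained by planting $P$ dominates both the fluctuation and the bias.

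**Closing the argument.** We must then control the planted matrix along the sampling path. Its own derivatives involve a second planted feature, and so on. Planting a geometric number of features ends this regress, because
$$\overline F(S)=\tfrac12F(S)+\tfrac14\mathbb E_pM(S,P_w)+\tfrac14M(S,K).\tag{8}$$
Thus $\overline F$ controls its own increments.

**Planting preserves the statistical dimension.** For ReLU features, the averaged planted kernel is rotation invariant and Lipschitz in the angle. We show that the NTK dominates every such kernel, up to a factor $\widetilde O(1)$ and a negligible ridge, in every dimension. This gives $v=\widetilde O(1)$ and $\bar s=\widetilde O(s_\lambda)$ at every layer.

**The backward pass.** With paired neurons, the forward pass uses only the vectors $w_{\ell,t}$. Given the gates, the backward pass uses only the independent vectors $z_{\ell,t}$. Each backward layer is therefore a linear sampling problem, controlled by the last term of (6).

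## 5 Conclusion

Leverage score sampling can be carried through the nonlinear layers of a ReLU network, and the resulting width is nearly linear in the statistical dimension. We have not optimized the powers of the depth or the logarithms. Our sampler is polynomial-time, but it is not faster than solving KRR. We leave open whether independent draws within each layer suffice, and what width a deep network needs when $\alpha=1$.

**Roadmap.** Appendix A collects tools, and Appendix B proves Theorem 3.4. Appendix C studies ReLU kernels. Appendices D, E and F prove Theorems 3.7, 3.8 and 3.10.

# Appendix

## A Preliminaries

For $R\succ0$, $s\ge1$ and symmetric $E$, define
$$\|E\|_R=\|R^{-1/2}ER^{-1/2}\|,\qquad\operatorname{tr}_RE=\operatorname{tr}[R^{-1}E],\qquad\|E\|_{R,s}=\max\{\|E\|_R,|\operatorname{tr}_RE|/s\}.$$
We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ steps. By the Schur product theorem, entrywise multiplication by a PSD matrix preserves $\preceq$. We use this without comment.

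A quantity is *negligible* if it is at most $\Pi^{O(1)}e^{-\Omega(\iota)}$, with constants independent of $C_0$. Taking $C_0$ large makes it smaller than any fixed power of $1/\Pi$. Our assumptions on $m$ imply $\iota\le m\le\Pi$.

### A.1 Probability tools

**Lemma A.1 (Matrix Freedman inequality [Tro11]).** *Let $X_t$ be symmetric $N\times N$ martingale differences with $\|X_t\|\le B$ and $\|\sum_t\mathbb E_{t-1}X_t^2\|\le V$ almost surely. Then*
$$\Pr\Big[\max_k\Big\|\sum_{t\le k}X_t\Big\|\ge u\Big]\le2N\exp\Big(-\frac{u^2}{2V+2Bu/3}\Big).$$

**Lemma A.2 (Dominated increments).** *Let $Y_t,M_t$ be adapted symmetric $n\times n$ matrices. Suppose that $\pm Y_t\preceq M_t$, $\operatorname{tr}_RM_t\le B$ and $\|\sum_t\mathbb E_{t-1}M_t\|_{R,s}\le V$ almost surely. Then, except with negligible probability,*
$$\max_k\Big\|\sum_{t\le k}(Y_t-\mathbb E_{t-1}Y_t)\Big\|_{R,s}\le C(\sqrt{BV\iota}+B\iota).$$

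*Proof.* The linear map $\mathcal W(E)=R^{-1/2}ER^{-1/2}\oplus(\operatorname{tr}_RE/s)$ preserves order, and $\|\mathcal W(E)\|=\|E\|_{R,s}$. Also $\|\mathcal W(M_t)\|\le B$.

If $\pm Y\preceq M$, then $Y=M^{1/2}OM^{1/2}$ for a symmetric contraction $O$, so $Y^2\preceq\|M\|M$. Hence $\mathcal W(Y_t)^2\preceq B\,\mathcal W(M_t)$. Apply Lemma A.1 to the centered matrices $\mathcal W(Y_t)$. ∎

### A.2 Analytic tools

**Lemma A.3.** *If $g$ is analytic on $|z|<4$, real on the real axis, and bounded by $B$, then*
$$\max_{[0,1]}\big(|g|+|g'|+|g''|\big)\le C\iota^6\Big(\int_0^1|g|+B2^{-\iota}\Big).$$

*Proof.* Let $P$ be the Taylor polynomial of degree $\iota$. By Cauchy's estimates, $g-P$ and its first two derivatives are at most $CB2^{-\iota}$ on $[0,1]$.

Markov's inequality on $[0,1]$ gives $\|P'\|_\infty\le2\iota^2\|P\|_\infty$. So $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(4\iota^2)$, and $\|P\|_\infty\le8\iota^2\int_0^1|P|$. A second application gives $\|P''\|_\infty\le4\iota^4\|P\|_\infty$. Combining these bounds proves the lemma. ∎

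**Lemma A.4 (Schoenberg [Sch42]).** *Let $g$ be continuous on $[-1,1]$. If $g(U)\succeq0$ for every correlation matrix $U$ of every size, then $g$ is a power series with nonnegative, summable coefficients.*

## B Nonlinear leverage score sampling

We first analyze a single draw, then bound derivatives, and then prove a general form of Theorem 3.4.

### B.1 A single draw

Call a random pair $(w,\gamma)$ *unbiased* if $0<\gamma\le2$ and $\mathbb E[\gamma g(w)]=\mathbb E_pg$ for every integrable $g$.

**Lemma B.1.** *Suppose $1\le\mu(w)\le\Pi^{O(1)}(1+|P_w|_K)$. The draw (3) with score $\mu$ is unbiased, and with probability at least $1-e^{-\iota/2}$,*
$$|P_w|_K\le\beta\iota,\qquad e^{-\iota}\le\gamma\le16\,\mathbb E_p\mu/\mu(w).\tag{9}$$
*Suppose also that $\mu(w)$ has an unbiased estimator with second moment at most $\Pi^{O(1)}(1+|P_w|_K)^2$. Then a pair with the same properties can be generated from $\Pi^{O(1)}$ samples of $p$ and of this estimator.*

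*Proof.* For (3), unbiasedness is immediate, and $1/\mu\le\gamma\le2\mathbb E_p\mu/\mu$. By (2), the probability that $|P_w|_K>\beta\iota$ is at most
$$\mathbb E_p\big[\mu\,\mathbf 1\{|P_w|_K>\beta\iota\}\big]\le\Pi^{O(1)}e^{-\iota}.$$
Outside this event, $\mu\le e^\iota$. This proves (9).

For the second claim we use importance resampling. Draw $J=\Pi^{O(1)}$ candidates from $p$. Compute estimates $\widehat\mu_i\ge1$ of their scores by the median of means. Choose candidate $i$ with probability
$$\pi_i=\frac1{2J}+\frac{\widehat\mu_i}{2\sum_j\widehat\mu_j},$$
and set $\gamma=1/(J\pi_i)\in[1/J,2]$. Conditioning on the candidates and estimates shows that this pair is unbiased.

Except with probability $\Pi^{O(1)}e^{-\iota}$, three events occur. Every candidate has $|P_w|_K\le\beta\iota$, by (2). Every estimate is within a factor two of its score. The average score is at most $2\mathbb E_p\mu$, by Bernstein's inequality for subexponential variables. Together they imply (9). ∎

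### B.2 Bounding derivatives

**Lemma B.2.** *Let $G$ be $\Gamma$-admissible with $G\preceq F$, and let $H\in\{G,\overline F\}$. Suppose $S\succeq0$, $|S-K|_K\le1/2$, $P\succeq0$ and $|P|_K\le\beta\iota$. Then, for $k=1,2$ and $u\in[0,\tau_0]$,*
$$\pm\frac{d^k}{du^k}H(S+uP)\preceq\widetilde M(P):=\chi M(S,P)+\zeta I,$$
*where $\chi=C\beta^2\iota^8$ and $\zeta$ is negligible.*

*Proof.* Adding a PSD matrix to $S$ can only decrease $|P|_S$. So $\overline F$ inherits both properties in Definition 3.1. At the present $S$, the analytic extensions of $G$ and $\overline F$ have entries bounded by $\Gamma'=\Gamma(1+3\operatorname{tr}K)$.

Fix a unit vector $c$. Since $|P|_S\le2\beta\iota$, the function $g(z)=c^\top H(S+z\tau_0P)c$ is analytic on $|z|<4$ and bounded there by $n\Gamma'$. It is nonnegative on $[0,1]$. By (8) we have $H\preceq2\overline F$, so $\int_0^1g\le2c^\top M(S,P)c$. Apply Lemma A.3 and substitute $u=z\tau_0$. ∎

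### B.3 Main result

**Theorem B.3 (General form of Theorem 3.4).** *Assume the hypotheses of Theorem 3.4, but allow any conditionally unbiased draws $(w_t,\gamma_t)$. Call draw $t$ good if*
$$|P_{w_t}|_K\le\beta\iota,\qquad\gamma_t\operatorname{lev}(S_t^-,w_t)\le C\big(\bar s+\mathbb E_p\operatorname{lev}(S_t^-,\cdot)\big).$$
*Suppose that whenever $|S_t^--K|_K\le1/2$, draw $t$ is good with conditional probability at least $1-e^{-\iota/2}$. Let $G\preceq F$ be $\Gamma$-admissible. Then, except with negligible probability:*

1. *$\|G(\widehat K)-G(K)\|_{R,\bar s}\le\epsilon$ and $|\widehat K-K|_K\le\epsilon$.*
2. *For every $t$, $|S_t^--K|_K\le1/2$ and $\mathbb E_p\operatorname{lev}(S_t^-,\cdot)\le20\bar s$.*

*Proof.* Call step $t$ *active* if all earlier draws were good and, for all $k<t$,
$$|S_k-K|_K\le\epsilon,\qquad\|\overline F(S_k)-\overline F(K)\|_{R,\bar s}\le\epsilon.\tag{10}$$
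This is determined before draw $t$.

**Step 1: the state at an active step.** Write $S=S_t^-$. It is PSD, since the coefficient of $K$ in it is $1-t/m\ge0$. Also $|S-K|_K\le\epsilon+1/m\le1/2$. We have
$$\overline F(S)-\overline F(S_{t-1})\preceq\widetilde M(K)/m\preceq(4\chi\overline F(S)+\zeta I)/m,$$
where the first step uses Lemma B.2 with $P=K$, and the second uses (8).

Since $m\ge8\chi$, it follows that $\overline F(S)\preceq2\overline F(S_{t-1})+\zeta I$. By (10), $\|\overline F(S)\|_R\le5v$ and $\operatorname{tr}_R\overline F(S)\le5\bar s$. Using (8) again,
$$\mathbb E_p\operatorname{lev}(S,\cdot)\le20\bar s,\qquad\|\mathbb E_p\widetilde M(P_w)+\widetilde M(K)\|_{R,\bar s}\le C\chi v.\tag{11}$$

**Step 2: fluctuations.** Let $H\in\{G,\overline F\}$. If step $t$ is active and its draw is good, put
$$Y_t=H(S_t)-H(S_t^-),\qquad M_t=\gamma_t\widetilde M(P_{w_t})/m.$$
Otherwise set both to zero. Lemma B.2 gives $\pm Y_t\preceq M_t$. Goodness and (11) give $\operatorname{tr}_RM_t\le C\chi\bar s/m$. Unbiasedness and (11) give $\|\sum_t\mathbb E_{t-1}M_t\|_{R,\bar s}\le C\chi v$.

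By Lemma A.2 and the bound on $m$, all centered partial sums of $Y_t$ have norm at most $\epsilon/2$, except with negligible probability.

**Step 3: bias.** At an active step with a good draw, Taylor's formula, Lemma B.2 and $\gamma_t\le2$ give
$$Y_t=\frac{\gamma_t}mH'(S)[P_{w_t}]+E_1,\qquad H(S_{t-1})-H(S)=\frac1mH'(S)[K]+E_2,$$
with $\pm E_1\preceq\gamma_t\widetilde M(P_{w_t})/m^2$ and $\pm E_2\preceq\widetilde M(K)/m^2$. By linearity,
$$\mathbb E_{t-1}\big[\gamma_tH'(S)[P_{w_t}]\big]=H'(S)[K].$$

Bad draws contribute negligibly to this expectation. Indeed, Cauchy's estimate bounds the entries of $H'(S)[P]$ by $20\Gamma'|P|_K$, and
$$\mathbb E_{t-1}\big[\gamma_t|P_{w_t}|_K\mathbf 1_{\rm bad}\big]\le\big(2\mathbb E_p|P_w|_K^2\big)^{1/2}e^{-\iota/4}.\tag{12}$$
Therefore, by (11), at every active step
$$\big\|\mathbb E_{t-1}Y_t-\big(H(S_{t-1})-H(S_t^-)\big)\big\|_{R,\bar s}\le C\chi v/m^2.$$
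These errors sum to at most $\epsilon/2$.

**Step 4: pairs.** Fix $|I|\le2$, and conjugate the $I$-blocks by $K_I^{-1/2}$ on the range of $K_I$. At an active step with a good draw, $\gamma_tP_{w_t}/m$ then has norm at most $2\beta\iota/m$. By (12), discarding bad draws changes its conditional mean $K/m$ negligibly. Azuma's inequality, applied to each entry, bounds all centered partial sums by $C\beta\iota^{3/2}/\sqrt m\le\epsilon/2$. Take a union bound over $I$.

**Step 5: induction.** Except with negligible probability, the estimates above hold and no active step has a bad draw. On this event, suppose steps $1,\dots,t$ are active. Steps 2–4 then give (10) for $k=t$, and the same bound with $G$ in place of $\overline F$. So every step is active. Both conclusions follow from (10) and (11). ∎

*Proof of Theorem 3.4.* If $|S-K|_K\le1/2$, then
$$\operatorname{lev}(S,w)\le n\|R^{-1}\|\Gamma(1+3\operatorname{tr}K+|P_w|_K\operatorname{tr}K).$$
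So Lemma B.1 verifies the hypotheses on the draws. Apply Theorem B.3 with $G=F$. ∎

## C Properties of ReLU kernels

Both $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients and equal $1$ at $1$. We use
$$\kappa_0(\rho)=\tfrac12+\tfrac1\pi\arcsin\rho,\qquad\kappa_1(\rho)=\tfrac1\pi+\tfrac\rho2+\cdots,\qquad\max\{0,\rho\}\le\kappa_1(\rho)\le\tfrac{1+\rho}2.$$
The upper bound follows from convexity. The arcsine series shows that the coefficients of $h$ satisfy $h_k\asymp(k+1)^{-3/2}$ for all $k\ge0$.

In one layer, write the Gram matrix of the nonzero inputs as $\nu U\nu$, with $\nu$ positive diagonal and $U$ a correlation matrix. By [CS09],
$$K=\mathbb E_pP_w=\nu\kappa_1(U)\nu,\qquad\mathbb E_p\,g_wg_w^\top=\kappa_0(U).\tag{13}$$

**Definition C.1.** A power series $g$ is *$c$-regular* if its coefficients are nonnegative, $g(1)\le c$, and $g(1)-g(\rho)\le c\sqrt{1-\rho}$ on $[-1,1]$.

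Let $\mathcal G=\{\mathrm{id},\kappa_0,h\}$. Since $\kappa_1(\rho)\ge\rho$, each $g(\kappa_1^{(j)})$ with $g\in\mathcal G$ is $O(1)$-regular, uniformly in $j$. By telescoping, a product of $k$ series that are $c$-regular and equal $1$ at $1$ is $kc$-regular.

Write $\Theta=\vartheta(\Sigma^0)$. Then $\vartheta(1)=L+1$, and both $\vartheta$ and $\vartheta^2$ are $L^{O(1)}$-regular.

### C.1 Admissibility

**Lemma C.2.** *If $g$ has nonnegative coefficients and $g(1)<\infty$, then $F_{r,g}$ is $O(1+g(1))$-admissible. ReLU features satisfy (2) with $\beta=C\log(n+1)$.*

*Proof.* Positivity follows from the Schur product theorem. Fix a pair of indices and $P\succeq0$ with $|P|_S\le1$. Let $\rho(z)$ be the correlation of this pair in $S+zP$, and let $\rho=\rho(0)$.

If $|\rho|=1$, the block of $P$ is a multiple of the block of $S$, so $\rho(z)$ is constant. Otherwise, comparing the determinant with the product of the diagonal entries gives
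$$1-\rho(z)^2=(1-\rho^2)\,\omega(z),\qquad\omega(z)=\frac{(1+za_1)(1+za_2)}{(1+za_3)(1+za_4)},\quad a_i\in[0,1].$$
For $|z|<1/10$ we have $|\omega(z)-1|\le(11/9)^2-1<1/2$. Hence
$$|\rho(z)|^2\le\rho^2+(1-\rho^2)/2<1.$$
So $g(\rho(z))$ is analytic and bounded by $g(1)$. The diagonal factor is also analytic and is at most $1.1(S_{ii}S_{jj})^{r/2}$ in modulus. In both cases the derivative at zero is linear in $P$.

For (2), rescale the inputs to unit vectors $u_i$. For a pair with inner product $\rho<1$, the least $c$ with $(P_w)_I\preceq cK_I$ is
$$\frac{(\psi_i+\psi_j)^2}{2(1+\kappa_1(\rho))}+\frac{(\psi_i-\psi_j)^2}{2(1-\kappa_1(\rho))}\le C\Big((w^\top u_i)^2+(w^\top u_j)^2+\frac{(w^\top(u_i-u_j))^2}{\|u_i-u_j\|_2^2}\Big).$$
If $\rho=1$, the difference terms are absent. Each term on the right is a squared standard Gaussian. The maximum over pairs therefore satisfies (2) with $\beta=C\log(n+1)$. ∎

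### C.2 The NTK dominates every regular kernel

**Lemma C.3.** *If $g$ is $c$-regular and $U$ is an $N\times N$ correlation matrix, then*
$$g(U)\preceq Cc\,\iota^9\big(h(U)+N2^{-\iota}I\big).$$

*Proof.* Write $g(\rho)=\sum_ja_j\rho^j$. Regularity at $\rho=1-1/k$ gives $\sum_{j\ge k}a_j\le Cc/\sqrt k$. Fix a unit vector $y$, and let $\varphi_k=y^\top U^{\circ k}y\ge0$.

Let $j_0$ be a large constant multiple of $\iota^6$. For $j\ge j_0$, put $J=\lfloor j/8\rfloor$ and
$$\Psi(z)=\sum_{a,b:\,U_{ab}\ne0}y_ay_b\,U_{ab}^j\,|U_{ab}|^{2Jz}.$$
Then $|\Psi|\le N$ on $|z|<4$, and $\Psi(i/J)=\varphi_{j+2i}$ for integers $i\ge0$. Moreover,
$$\int_0^1|\Psi|\le\frac1J\sum_{i=1}^J\varphi_{j+2i}+\frac1J\max_{[0,1]}|\Psi'|.$$
Insert this into Lemma A.3. By the choice of $j_0$, the derivative term can be absorbed on the left. We obtain
$$\varphi_j\le C\iota^6\Big(\frac1j\sum_{k=j}^{2j}\varphi_k+N2^{-\iota}\Big).$$
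Multiply by $a_j$ and sum over $j\ge j_0$. The coefficient of $\varphi_k$ on the right is at most
$$C\iota^6\sum_{k/2\le j\le k}a_j/j\le Cc\,\iota^6k^{-3/2}\le Cc\,\iota^6h_k.$$
For $j<j_0$, use $a_j\le c\le Cc\,j_0^{3/2}h_j$. ∎

**Lemma C.4.** *For $L\ge2$, the coefficients of $\vartheta$ satisfy $\vartheta_k\ge L^{-O(1)}h_k$ for all $k$, and $\vartheta_0\ge1/\pi$.*

*Proof.* Let $\cos\theta_j=\kappa_1^{(j)}(0)$, with $\theta_j\in(0,\pi/2]$. Then
$$\theta_j(\theta_j-\theta_{j+1})\ge\cos\theta_{j+1}-\cos\theta_j=\frac1\pi\int_0^{\theta_j}u\sin u\,du\ge\frac{2\theta_j^3}{3\pi^2}.$$
Thus $1/\theta_{j+1}\ge1/\theta_j+2/(3\pi^2)$, so $\theta_j\le C/(j+1)$. It follows that $\prod_{j<L}(1-\theta_j/\pi)\ge L^{-O(1)}$.

The first summand in (4) corresponds to
$$\rho\,\kappa_0(\rho)\,\kappa_0(\kappa_1(\rho))\prod_{j=2}^{L-1}\kappa_0(\kappa_1^{(j)}(\rho)).$$
Coefficientwise, $\kappa_0(\kappa_1(\rho))$ is at least $(1+\rho)/(2\pi)$. Each later factor is at least its constant term $1-\theta_j/\pi$. So this summand dominates $L^{-O(1)}\rho\,h(\rho)$, which handles $k\ge1$. The last summand has constant term $\kappa_1^{(L)}(0)\ge1/\pi$. ∎

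### C.3 The planted kernel

**Lemma C.5.** *For the map (5) and $K=\nu\kappa_1(U)\nu$, there are $O(L)$-regular series $\widetilde g_0,\widetilde g_1$ such that*
$$\overline F(K)=\widetilde g_0(U)+\nu\,\widetilde g_1(U)\,\nu.$$

*Proof.* It suffices to treat $F_{r,g}$ for an $O(1)$-regular $g$. Homogeneity factors out $\nu^r$ on each side, so assume the inputs are unit vectors. By rotation invariance, the planted kernel has the form $\widetilde g(U)$, with the same function $\widetilde g$ in every dimension. It is PSD for every correlation matrix $U$.

Take two inputs with inner product $\rho$. Write their block of $K+\sum_{i\le N}Q_i$ as the Gram matrix of vectors $b,b'$, with correlation $\widetilde\rho$. Since $\mathbb E\sum_{i\le N}Q_i=\tau_0K/2$,
$$\|b\|,\|b'\|\ge1,\qquad\mathbb E\|b\|^2\le2,\qquad\mathbb E\|b-b'\|^2\le4(1-\rho).$$
In particular $\widetilde g(1)\le2g(1)$. Next,
$$\begin{aligned}2\big(\widetilde g(1)-\widetilde g(\rho)\big)&=\mathbb E\Big[g(1)(\|b\|^r-\|b'\|^r)^2+2(\|b\|\|b'\|)^r\big(g(1)-g(\widetilde\rho)\big)\Big]\\&\le C\,\mathbb E\Big[\|b-b'\|^2+\sqrt{\|b\|\|b'\|}\,\|b-b'\|\Big]\\&\le C\sqrt{1-\rho},\end{aligned}$$
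where the second step uses $2\|b\|\|b'\|(1-\widetilde\rho)\le\|b-b'\|^2$, and the last uses Cauchy–Schwarz.

This bound makes the feature map of the kernel continuous, so $\widetilde g$ is continuous. By Lemma A.4, its coefficients are nonnegative. ∎

## D Spectral approximation of the deep tangent kernel

We derive an exact formula for $\widehat\Theta$ and bound entrywise products. We then treat the forward and backward passes in turn.

### D.1 Preliminaries

To cover Theorem 3.8, we adjoin an arbitrary unit vector $x_0=x_{\rm test}$. In this appendix, matrices are indexed by $\{0,\dots,n\}$, and $E_X$ denotes the training block. The sampler still uses only training blocks, and $A=(\Theta_X+\lambda I)^{-1}$. This is consistent because each entry of $F(S)$ depends only on the corresponding $2\times2$ block of $S$. Set
$$s=1+s_\lambda,\qquad\Lambda=\operatorname{diag}(L+1,\lambda,\dots,\lambda),\qquad R=\Theta+\Lambda,\qquad R'=(L+1)\oplus A^{-1}.$$
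Since $\Theta_{00}=L+1$, the inequality $\|b+b'\|^2\le2\|b\|^2+2\|b'\|^2$ gives $R'/3\preceq R\preceq3R'$. Hence, for PSD $E$,
$$\tfrac13\operatorname{tr}_RE\le\operatorname{tr}[AE_X]+\frac{E_{00}}{L+1}\le3\operatorname{tr}_RE.\tag{14}$$
In particular $\operatorname{tr}_R\Theta\le3s$.

Let $\widehat\Sigma^\ell$ be the Gram matrix of the vectors $\phi^\ell(x_i)$. Write $g_{\ell,t}$ for the gate vector $g_{w_{\ell,t}}$, and set $\widehat D^\ell=\frac1m\sum_t\gamma_{\ell,t}g_{\ell,t}g_{\ell,t}^\top$.

Let $Z^\ell$ have rows $z_{\ell,t}^\top$, and let $Z^{L+1}=z_{L+1}^\top$. Define $b^{L+1}=1$ and
$$b^\ell_t(x_i)=\sqrt{\gamma_{\ell,t}/m}\;(g_{\ell,t})_i\,\big((Z^{\ell+1})^\top b^{\ell+1}(x_i)\big)_t.$$
Let $\widehat B^\ell$ be the Gram matrix of the vectors $b^\ell(x_i)$.

**Lemma D.1.** *We have $f(\theta_0,\cdot)=0$ and $\widehat\Theta=\sum_{\ell=1}^{L+1}\widehat\Sigma^{\ell-1}\circ\widehat B^\ell$.*

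*Proof.* By induction on $\ell\ge1$, both neurons $(t,\pm)$ have preactivation $w_{\ell,t}^\top\phi^{\ell-1}$, and $\xi^\ell=(\phi^\ell,\phi^\ell)/\sqrt2$. Hence the output vanishes.

We claim that $\partial f/\partial\xi^\ell=(y,-y)$, with $y=(Z^{\ell+1})^\top b^{\ell+1}$. This holds for $\ell=L$. If it holds at $\ell$, the derivative with respect to preactivation $(t,\pm)$ is $\pm b_t^\ell/\sqrt2$. For $\ell\ge2$ we have $W^\ell_{t,+}-W^\ell_{t,-}=\sqrt2(z_{\ell,t},-z_{\ell,t})$, so the claim follows at $\ell-1$.

Thus $\nabla_{W^\ell}f$ is the tensor product of $(b^\ell,-b^\ell)/\sqrt2$ and $\xi^{\ell-1}$, and $\nabla_af=\xi^L$. Taking inner products gives the formula. ∎

### D.2 Entrywise products

For PSD $E$, define $\operatorname{size}(E)=\max\{\|E\|_{R,s},\max_iE_{ii}\}$. Lemmas C.3 and C.4 give
$$\operatorname{size}(g(\Sigma^0))=\widetilde O(1)\quad\text{for every $\widetilde O(1)$-regular }g.\tag{15}$$
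This applies to $\Theta\circ\Theta$ in particular.

**Lemma D.2 (Splitting).** *Suppose $0\preceq E\preceq T+c\Lambda$ and $T\succeq c\Theta$, with $c>0$. There is a matrix $N$ with $0\preceq N\preceq c\Lambda$ and $\operatorname{tr}[\Lambda^{-1}N]\le\operatorname{tr}_RE$ such that, for all $a>0$,*
$$E\preceq(1+a)T+(1+1/a)N.$$

*Proof.* Let $V=T+c\Lambda$, so $V\succeq cR$. Put $N=c^2\Lambda V^{-1}EV^{-1}\Lambda$. From $I=TV^{-1}+c\Lambda V^{-1}$ we get
$$E\preceq(1+a)TV^{-1}EV^{-1}T+(1+1/a)N.$$
Since $E\preceq V$, we have $TV^{-1}EV^{-1}T\preceq TV^{-1}T\preceq T$. Likewise $N\preceq c\Lambda$. Finally, $\operatorname{tr}[\Lambda^{-1}N]\le c\operatorname{tr}[V^{-1}E]\le\operatorname{tr}_RE$. ∎

**Lemma D.3 (Products).** *Let $P,Q$ be PSD, and let $E$ be symmetric.*

1. *$\|E\circ Q\|_R\le\widetilde O(1)\|E\|_R\operatorname{size}(Q)$.*
2. *$\operatorname{tr}_R(P\circ Q)\le2\operatorname{size}(Q)\big(\operatorname{tr}_R(P\circ\Theta)+s\max_iP_{ii}\big)$.*
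3. *$\operatorname{size}(P\circ Q)\le\widetilde O(1)\operatorname{size}(P)\operatorname{size}(Q)$.*
4. *Suppose that $\|\widehat D^j-D^j\|_{R,s}\le\epsilon_1\le1/(L^2+L)$ and $\max_i\widehat D^j_{ii}\le1+1/L$ for all $j$. Then every product $\widehat D^k\circ\dots\circ\widehat D^\ell$ has size $\widetilde O(1)$, and it is within $\widetilde O(\epsilon_1)$ of $D^k\circ\dots\circ D^\ell$ in $\|\cdot\|_R$.*

*Proof.* For part 1, $\pm E\circ Q\preceq\|E\|_R\,(R\circ Q)$, and
$$R\circ Q\preceq\operatorname{size}(Q)(\Theta\circ R+\Lambda)=\operatorname{size}(Q)\big(\Theta\circ\Theta+(L+2)\Lambda\big).$$
Now use (15).

For part 2, apply Lemma D.2 to $Q$ with $c=\operatorname{size}(Q)$, $T=c\Theta$ and $a=1$. Since $R\succeq\Lambda$ and $\Lambda$ is diagonal,
$$\operatorname{tr}_R(P\circ N)\le\max_iP_{ii}\cdot\operatorname{tr}[\Lambda^{-1}N].\tag{16}$$
This proves part 2.

A second use of part 2, together with (15), gives $\operatorname{tr}_R(\Theta\circ P)\le\widetilde O(s)\operatorname{size}(P)$. Part 3 now follows from parts 1 and 2.

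For part 4, apply Lemma D.2 to $\widehat D^j$ with $T=D^j+\epsilon_1\Theta$, $c=\epsilon_1$ and $a=1/L$. This gives
$$\widehat D^j\preceq T_j+(L+1)N_j,\qquad T_j=(1+1/L)(D^j+\epsilon_1\Theta),$$
with $N_j\preceq\epsilon_1\Lambda$ and $\operatorname{tr}[\Lambda^{-1}N_j]=\widetilde O(s)$. The diagonal of $T_j$ is at most $(1+1/L)^2$. Replacing one factor at a time,
$$\widehat D^k\circ\dots\circ\widehat D^\ell\preceq T_k\circ\dots\circ T_\ell+(L+1)\sum_jN_j\circ V_j,$$
where each $V_j$ is PSD with diagonal at most $e^2$. The first term has size $\widetilde O(1)$ by (15). The others have size $\widetilde O(1)$ by (16) and $N_j\circ V_j\preceq e^2\epsilon_1\Lambda$.

Finally, telescope the difference of the two products and apply part 1 twice to each term. ∎

### D.3 The forward pass

**Lemma D.4.** *Let $0<\epsilon_0\le(L+1)^{-3}$ and $m\ge(L\iota)^Cs/\epsilon_0^2$. Except with negligible probability, the following hold for all $\ell\in[L]$.*

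1. *$\|\widehat\Sigma^\ell-\Sigma^\ell\|_{R,s}\le L\epsilon_0$ and $\|\widehat D^\ell-D^\ell\|_{R,s}\le L\epsilon_0$.*
2. *$\widehat\Sigma^\ell_{ii}\in[1/2,2]$ and $\widehat D^\ell_{ii}\le1+1/L$ for all $i$.*
3. *$\gamma_{\ell,t}\ge e^{-\iota}$ and $\gamma_{\ell,t}\operatorname{tr}_R(\Theta\circ g_{\ell,t}g_{\ell,t}^\top)=\widetilde O(s)$ for all $t$.*

*Proof.* We prove by induction that $(1-\epsilon_0)^\ell\le\widehat\Sigma^\ell_{ii}\le(1+\epsilon_0)^\ell$ and
$$\big\|F_{r,\,g(\kappa_1^{(j)})}(\widehat\Sigma^\ell)-g(\Sigma^{\ell+j})\big\|_{R,s}\le\ell\epsilon_0\tag{17}$$
for all $r\in\{0,1\}$, $g\in\mathcal G$ and $0\le j\le L-\ell$. There is no error at $\ell=0$. Condition on the claim at $\ell-1$, and write $\widehat\Sigma^{\ell-1}=\nu U\nu$.

**The planted dimension.** By (15) and (17) with $j=0$, the matrices $h(U)$, $\nu h(U)\nu$ and $\kappa_0(U)$ have size $\widetilde O(1)$. Lemmas C.5, C.3 and D.3 then give
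$$\|\overline F(K)\|_{R,s}\le v,\qquad\operatorname{tr}_R(\Theta\circ\kappa_0(U))\le vs,$$
for some $1\le v=\widetilde O(1)$. The same $v$ works at every layer, because we used only that the error in (17) is at most one. Put $\bar s=vs$.

**The draws.** Suppose $|S_t^--K|_K\le1/2$. The score (6) satisfies the growth condition of Lemma B.1, as in the proof of Theorem 3.4. Sampling $\tau,N,Q_1,\dots,Q_N$ gives the estimator required there. So both samplers satisfy (9).

If $|P_w|_K\le\beta\iota$, then $M(S_t^-,P_w)_{00}=O(L)$. By (14),
$$\operatorname{lev}(S_t^-,w)+\operatorname{tr}_R(\Theta\circ g_wg_w^\top)\le C\mu_t(w).$$
By (13) and (14), $\mathbb E_p\mu_t\le C(\bar s+\mathbb E_p\operatorname{lev}(S_t^-,\cdot))$. So (9) implies
$$\gamma_t\big(\operatorname{lev}(S_t^-,w_t)+\operatorname{tr}_R(\Theta\circ g_{w_t}g_{w_t}^\top)\big)\le C\big(\bar s+\mathbb E_p\operatorname{lev}(S_t^-,\cdot)\big).\tag{18}$$
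The draws therefore meet the hypotheses of Theorem B.3 on all $n+1$ points.

**The nonlinear kernels.** For $g\in\mathcal G$, the series $h-g$ has nonnegative coefficients. Hence each map in (17) is dominated by $F$. These maps and $F$ are $O(L)$-admissible by Lemma C.2.

Apply Theorem B.3 to each of them with accuracy $\epsilon_0/v$. Its parameter $\Pi$ is bounded by a fixed power of ours. By (13),
$$F_{r,\,g(\kappa_1^{(j)})}(K)=F_{r,\,g(\kappa_1^{(j+1)})}(\widehat\Sigma^{\ell-1}).$$
The triangle inequality now proves (17) at $\ell$. The bound on $|\widehat K-K|_K$ gives the diagonal estimate.

**The gates.** Theorem B.3(2), (9) and (18) give part 3, with bound $C\bar s$. Let
$$Y_t=\frac{\gamma_t}m\,g_{w_t}g_{w_t}^\top\,\mathbf 1\{\gamma_t\operatorname{tr}_R(\Theta\circ g_{w_t}g_{w_t}^\top)\le C\bar s\}.$$
Lemma C.4 gives $\Theta\succeq\mathbf 1\mathbf 1^\top/\pi$, so $\operatorname{tr}_RY_t=\widetilde O(s)/m$. Unbiasedness gives $\sum_t\mathbb E_{t-1}Y_t\preceq\kappa_0(U)$.

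On the event in Theorem B.3(2), each indicator vanishes with conditional probability at most $e^{-\iota/2}$. The entries of $\gamma_tg_{w_t}g_{w_t}^\top$ are at most $4$. So the sum of conditional means differs negligibly from $\kappa_0(U)$.

Lemma A.2 with $M_t=Y_t$ gives $\|\widehat D^\ell-\kappa_0(U)\|_{R,s}\le\epsilon_0$. Together with (17) at $\ell-1$, this completes part 1. Finally, $\widehat D^\ell_{ii}$ is an average of variables in $[0,4]$ with conditional mean one. Azuma's inequality completes part 2. ∎

### D.4 The backward pass

**Lemma D.5.** *Let $B^k=D^k\circ\dots\circ D^L$. Under the assumptions of Lemma D.4, except with negligible probability, every $k$ satisfies*
$$\operatorname{size}(\widehat B^k)=\widetilde O(1),\qquad\|\widehat B^k-B^k\|_R=\widetilde O(\epsilon_0).$$

*Proof.* Condition on a forward pass satisfying Lemma D.4. The matrices $Z^\ell$ remain independent and standard Gaussian. For $k\le j$, let $V_{k,j}=\widehat D^k\circ\dots\circ\widehat D^{j-1}$. By Lemma D.3(4), these products have size $\widetilde O(1)$.

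We show by downward induction on $j\le L$ that $\widehat B^j_{ii}\le(1+2/L)^{L+1-j}$ and
$$\|V_{k,j}\circ\widehat B^j-V_{k,j+1}\circ\widehat B^{j+1}\|_{R,s}\le\epsilon_0\qquad\text{for all }k\le j.\tag{19}$$
Assume this for all larger indices. Telescoping gives $\|\widehat B^{j+1}-V_{j+1,L+1}\|_{R,s}\le L\epsilon_0$. So $\operatorname{size}(\widehat B^{j+1})=\widetilde O(1)$, with a bound independent of $j$.

Condition on $Z^{j+2},\dots,Z^{L+1}$. The columns of $Z^{j+1}$ give independent vectors $\omega_t\sim\mathcal N(0,\widehat B^{j+1})$ such that
$$V_{k,j}\circ\widehat B^j=\sum_tX_t,\qquad X_t=\frac{\gamma_{j,t}}m\,V_{k,j}\circ g_{j,t}g_{j,t}^\top\circ\omega_t\omega_t^\top.$$
The mean of this sum is $V_{k,j+1}\circ\widehat B^{j+1}$, which has size $\widetilde O(1)$. Moreover,
$$\mathbb E\operatorname{tr}_RX_t\le\frac{2\gamma_{j,t}}m\operatorname{size}(V_{k,j}\circ\widehat B^{j+1})\big(\operatorname{tr}_R(\Theta\circ g_{j,t}g_{j,t}^\top)+2s\big)=\frac{\widetilde O(s)}m,$$
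where the first step uses Lemma D.3(2), and the second uses Lemmas D.3(3) and D.4(3).

The variable $\operatorname{tr}_RX_t$ is a nonnegative quadratic form in Gaussians. It exceeds $C\iota$ times its mean with probability at most $e^{-\iota}$, and this event contributes negligibly to its mean. Discard $X_t$ on that event and apply Lemma A.2. This proves (19).

For the diagonal, $\widehat B^j_{ii}$ equals $\widehat B^{j+1}_{ii}$ times a weighted sum of independent squared standard Gaussians. The weights are at most $4/m$ and sum to $\widehat D^j_{ii}\le1+1/L$. Bernstein's inequality bounds this sum by $1+2/L$, which completes the induction.

Telescoping (19) and applying Lemma D.3(4) proves the lemma. ∎

### D.5 Main result

**Theorem D.6 (Theorem 3.7 with a test point).** *If $m\ge(L\iota)^Cs_\lambda/\epsilon^2$, then for either sampler, except with negligible probability,*
$$\|\widehat\Theta-\Theta\|_R\le\epsilon,\qquad\operatorname{tr}_R\widehat\Theta=\widetilde O(s).$$

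*Proof.* By Lemma D.1,
$$\widehat\Theta-\Theta=\sum_{k=1}^{L+1}\Big((\widehat\Sigma^{k-1}-\Sigma^{k-1})\circ\widehat B^k+\Sigma^{k-1}\circ(\widehat B^k-B^k)\Big).$$
Lemmas D.3–D.5 bound its norm by $\widetilde O(\epsilon_0)$. Take $\epsilon_0=\epsilon/(L\iota)^{C'}$ for a large constant $C'$, and recall that $s\le3s_\lambda$. The trace bound follows from Lemma D.3(3). ∎

Restricting to the training block gives (1). The second sampler of Lemma B.1 gives the running time in Theorem 3.7.

## E Equivalence between training and kernel ridge regression

Here $\Theta$ and $\widehat\Theta$ again denote training blocks. Let $\widehat A=(\widehat\Theta+\lambda I)^{-1}$, and let $\widehat k$ be the finite-width version of $k$. Apply Theorem D.6 with accuracy $\epsilon'=\epsilon/(L\iota)^{C'}$. On its success event,
$$\|A^{1/2}(\widehat\Theta-\Theta)A^{1/2}\|\le\epsilon',\qquad\|A^{1/2}(\widehat k-k)\|_2\le3\epsilon'\sqrt{L+1}.\tag{20}$$
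The second bound is the off-diagonal block of the error, normalized using $R\preceq3R'$.

### E.1 Linearization

**Lemma E.1.** *Except with negligible probability, for all $Y\in[-1,1]^n$, the trained predictions differ from $\widehat\Theta\widehat AY$ and $\widehat k^\top\widehat AY$ by a negligible multiple of $\|Y\|_2$.*

*Proof.* For a set $\mathcal E$ determined by earlier draws, unbiasedness gives
$$\Pr[w_t\in\mathcal E,\ \gamma_t\ge e^{-\iota}\mid\text{past}]\le e^\iota p(\mathcal E).$$
Combine this with Lemma D.4 and the Gaussian tail and density bounds. Except with negligible probability, all initial weights are $O(\iota)$, and all preactivations at $x_0,\dots,x_n$ have absolute value at least $e^{-2\iota}$.

In the unit ball around $\theta_0$, every weight matrix has norm at most $e^\iota$. The preactivations are therefore $e^{O(L\iota)}$-Lipschitz in $\theta$, and no gate changes within radius $e^{-O(L\iota)}$. In that smaller ball, $f(\cdot,x_i)$ is multilinear in the layers and has Hessian norm at most $e^{O(L\iota)}$.

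Let $u(\Delta)$ list the $n+1$ scaled predictions, and let $J=\nabla u(0)$. By Lemma D.1, $u(0)=0$. For $\|\Delta\|_2\le2\|Y\|_2/\sqrt\lambda$, the point $\theta_0+\Delta/\alpha$ lies in the smaller ball, and
$$\|u(\Delta)-J\Delta\|_2+\|\nabla u(\Delta)-J\|\le e^{O(L\iota)}\|Y\|_2/\alpha.\tag{21}$$
In this region, the gradient of (7) differs from that of its linearization by at most $\lambda e^{-\iota}\|Y\|_2$.

Let $J_X$ consist of the training rows of $J$. The linearized objective has minimizer $\Delta^*=J_X^\top\widehat AY$, of norm at most $\|Y\|_2/(2\sqrt\lambda)$. By (20), its Hessian has eigenvalues in $[\lambda,1/\eta]$. Induction gives
$$\|\Delta_j-\Delta^*\|_2\le(1-\eta\lambda)^j\|\Delta^*\|_2+e^{-\iota}\|Y\|_2,$$
which also keeps every iterate in the region. At $j=T$, the right side is a negligible multiple of $\|Y\|_2$. Now apply (21). ∎

### E.2 Proof of Theorem 3.8

Let $\mathcal B=\sqrt{Y^\top AY}$. Since $\mathcal B\ge\|Y\|_2/\sqrt{2n(L+1)}$, the errors in Lemma E.1 can be absorbed. It remains to compare the two kernel predictors.

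By (20), $\widehat A=A^{1/2}(I+E)A^{1/2}$ with $\|E\|\le2\epsilon'$. On the training data,
$$\|\widehat\Theta\widehat AY-\Theta AY\|_2=\lambda\|(A-\widehat A)Y\|_2\le2\epsilon'\sqrt\lambda\,\mathcal B.$$
Positivity of the augmented kernel gives $\|A^{1/2}k\|_2\le\sqrt{L+1}$. Hence
$$|\widehat k^\top\widehat AY-k^\top AY|\le|(\widehat k-k)^\top\widehat AY|+|k^\top(\widehat A-A)Y|\le8\epsilon'\sqrt{L+1}\,\mathcal B.$$
This proves part 1.

For part 2, put $H=A^{1/2}\widehat\Theta A^{1/2}$. The linear predictor has risk
$$\lambda^2y^{*\top}\widehat A^2y^*+\varsigma^2\operatorname{tr}[(\widehat\Theta\widehat A)^2]\le(1-\epsilon')^{-2}\big(\lambda y^{*\top}Ay^*+\varsigma^2\operatorname{tr}H^2\big).$$
Since $H\preceq A^{1/2}\Theta A^{1/2}+\epsilon'I$, the trace bound in Theorem D.6 gives
$$\operatorname{tr}H^2\le(1+\epsilon')s_\lambda+\epsilon'\operatorname{tr}H\le(1+\widetilde O(\epsilon'))s_\lambda.$$
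Finally, $\mathbb E\|Y\|_2^2$ is at most $\Pi^{O(1)}$ times the claimed risk bound. So the error from Lemma E.1 is absorbed by the triangle inequality in $L^2$. ∎

## F Proof of the lower bounds

**Part 1.** Let $x$ be uniform on the unit circle, and let $x'$ be its rotation by $\omega=2\pi\lambda$. The first summand of (4) gives $\vartheta(1)-\vartheta(\cos\omega)\ge\omega/\pi$. Testing (1) on $(1,-1)$ and $(1,0)$ shows that success requires
$$\|\nabla_\theta f(x)-\nabla_\theta f(x')\|_2^2\ge\lambda,\qquad\|\nabla_\theta f(x)\|_2^2\le2(L+1).\tag{22}$$

Fix the network. On an arc where the earlier gates are constant, each preactivation is a linear form in $x$. It has at most two zeros unless it vanishes identically. So the circle splits into $N\le(2H+1)^L$ arcs on which all gates are constant. On each arc, $\nabla_\theta f(x)=Vx$ for a fixed matrix $V$.

The points $x,x'$ lie in different arcs with probability at most $N\lambda$. If they lie in the same arc, (22) forces $\|V\|\ge1/(2\pi\sqrt\lambda)$. It then forces $|y^\top x|\le C\sqrt{L\lambda}$, where $y$ is a top right singular vector of $V$. For each arc, this has probability at most $C\sqrt{L\lambda}$.

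So every fixed network succeeds with probability at most $C(2H+1)^L\sqrt{L\lambda}$ over $x$. Averaging over the network proves part 1.

**Part 2.** Let $O$ be the projection onto $\mathbf 1^\perp$, and let $\widehat\Sigma$ be the Gram matrix of the last hidden layer. The output weights contribute $\widehat\Sigma$ to $\widehat\Theta$, so $\widehat\Sigma\preceq\widehat\Theta$.

For orthonormal inputs, $O\Theta O\preceq(L+1)I$. Hence (1) gives $\|O\widehat\Sigma O\|\le3(L+2)/2$. On the other hand,
$$\operatorname{tr}[O\widehat\Sigma O]=\frac1{2n}\sum_{i,j}\|\xi^L(x_i)-\xi^L(x_j)\|_2^2\ge\frac{c(n-1)}2.$$
The matrix $O\widehat\Sigma O$ has rank at most $H$, and $s_\lambda\le n$. This proves part 2. ∎
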